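# Breakpoints of the Exact Line-Search for Structured Output Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimized cutting plane algorithm (OCA) of Franc and Sonnenburg solves its line-search by listing and sorting the breakpoints of the risk along a line. We ask how long this list can be when the outputs are structured and hence exponentially numerous. For label sequences of length $L$ with a fixed number $K$ of hidden states, the classical bound is $O(L^{1+\log_2K})$. We prove that the worst case lies between $\Omega(L\log^{K-2}L)$ and $O(L\log^{12K}L)$. The list is thus linear up to a power of the logarithm, and this power grows linearly with $K$. For tree-structured outputs we show instead that the classical bound is tight up to a factor of the output size. Consequently, a minor-closed family of output graphs has nearly linearly many breakpoints if and only if its pathwidth is bounded.

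**Keywords:** line-search, structured output learning, hidden Markov models, parametric shortest paths, pathwidth

## 1. Introduction

A structured output classifier (Tsochantaridis et al., 2005) is trained on $m$ examples by minimizing

$$F(\mathbf w)=\frac12\|\mathbf w\|^2+\frac Cm\sum_{i=1}^m\max_{y\in\mathcal Y}\big(\delta(y,y_i)+\langle\Psi(x_i,y)-\Psi(x_i,y_i),\mathbf w\rangle\big).\tag{1}$$

In every iteration, OCA (Franc and Sonnenburg, 2009) minimizes $F$ exactly along a line $\mathbf w^{\rm b}_{t-1}(1-k)+\mathbf w_tk$. On this line each summand is a convex piecewise linear function of $k$. OCA finds its breakpoints, sorts them, and locates the zero of the subdifferential. Franc and Sonnenburg find the breakpoints in time $O(|\mathcal Y|^2)$ per example. Since $|\mathcal Y|$ is exponential for structured outputs, they leave that case open.

However, only the outputs that are optimal somewhere on the line matter. *How many such outputs can there be, and for which output structures is their number nearly linear?*

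For sequences this is a parametric shortest path problem in a graph of bounded width. The halving argument of Gusfield (1980) gives $O(L^{1+\log_2K})$ breakpoints, the best published bound known to us. Fernández-Baca and Slutzki (1994) and Eppstein (2018) prove related polynomial bounds for bounded treewidth. Gajjar and Radhakrishnan (2019, Theorem 6) show that the combinatorial property behind Gusfield's argument cannot by itself give a bound below order $L^{\log_2K}$. The superpolynomial lower bounds of Carstensen (1983) and Mulmuley and Shah (2001) need a growing number of states. Lattice point bounds (Pachter and Sturmfels, 2004) need integer features, whereas the features in (1) are real.

We obtain the following results for every fixed $K\ge2$:

- Sequences have $O(L\log^{12K}L)$ breakpoints, so the line-search of OCA extends to them in nearly linear time.
- Sequences can have $\Omega(L\log^{K-2}L)$ breakpoints, so the power of the logarithm has the right order.
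- Trees with $n$ vertices can have $\Omega(n^{\log_2\max\{K,3\}})$ breakpoints.
- Among minor-closed families of output graphs, bounded pathwidth is exactly the condition for a nearly linear bound.

Section 2 reviews the setting and the classical bound. Sequences are treated in Section 3 and other output graphs in Section 4. Conclusions follow in Section 5, and Appendix A proves the upper bound.

## 2. Line-Search for Structured Outputs

Let an output $y$ assign one of $K$ states to each vertex of a graph. Let $\Psi$ and $\delta$ be sums over vertices and edges. Along the search line, one summand of (1) has the form

$$f(k)=\max_y\Big[\sum_v\theta_v(y_v;k)+\sum_{uv}\theta_{uv}(y_u,y_v;k)\Big],\tag{2}$$

where all scores $\theta$ are affine in $k$. Conversely, every function (2) arises, up to an affine term, from two-dimensional features and the line $\mathbf w=(1,k)$.

We may forbid states or pairs of states without changing the worst case. Indeed, a sufficiently negative constant score has the same effect on any bounded range of $k$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K$ throughout.

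**Theorem 1** *(after Gusfield, 1980; Fernández-Baca and Slutzki, 1994) On a tree with $n$ vertices, $f$ has at most $Kn^{1+\log_2K}$ linear pieces.*

PROOF: The case $n=1$ is clear. Otherwise, fixing the state of a centroid leaves independent subtrees of sizes $n_i\le n/2$. The number of pieces is subadditive under sums and maxima of convex functions. By induction it is at most $K\sum_iKn_i^{1+\log_2K}\le Kn^{1+\log_2K}$. ■

For sequences we use the usual *trellis*. It has layers $0,\dots,L$ of $K$ vertices each, and an edge $e$ with affine score $\theta_e(k)$ between any two vertices of consecutive layers. A pair of consecutive layers is a *step*. Now $f(k)$ is the best score of a path from layer $0$ to layer $L$. Let $Z(K,L)$ be the largest possible number of linear pieces of $f$. It is nondecreasing in $L$.

## 3. Sequence Outputs

Our main result removes the number of states from the exponent of $L$.

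**Theorem 2** *For every $K\ge2$ there are $c_K,C_K>0$ such that, for all $L\ge2$,*

$$c_K\,L(\log_2L)^{K-2}\le Z(K,L)\le C_K\,L(\log_2L)^{12K}.$$

The lower bound is proved in Section 3.2 and the upper bound in Appendix A.

**Remark 1** The scores are arbitrary real affine functions and may differ from step to step.

**Remark 2** The same envelopes are computed in minimum error rate training, where their size has been stated to be at most the number of edges (Macherey et al., 2008; Dyer, 2013). Carstensen's graphs contradict this for unbounded width. Theorem 2 shows that it already fails with three states.

### 3.1 Exact Line-Search

Pad $L$ to a power of two. Call the dyadic subintervals of $[0,L]$ of length at least one *nodes*. They form a binary tree whose leaves are the steps. Let $f_v^{ab}(k)$ be the best score across node $v$ from state $a$ to state $b$.

**Algorithm 1** Line-search for sequence outputs

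1. For each example, process the nodes from the leaves upward. For $v$ with children $v',v''$, compute the sorted pieces of $f_v^{ab}=\max_c(f_{v'}^{ac}+f_{v''}^{cb})$.
2. At the root, maximize over $a$ and $b$.
3. Sort the breakpoints of all examples and scan the subdifferential, as in Franc and Sonnenburg (2009, Section 3.1.1).

Sums and maxima are computed by merging, in linear time. Each $f_v^{ab}$ has at most $Z(K,|v|)$ pieces. Given the edge scores, Algorithm 1 therefore takes $O(mL\log^{12K}L\cdot\log(mL))$ arithmetic operations. It returns the whole subdifferential along the line. If only the minimizer is wanted, parametric search (see Fernández-Baca and Slutzki, 1994) is an alternative.

### 3.2 Lower Bound

We show that one more state gains one logarithm. For $N=2^j$ with $j\ge1$, we claim

$$Z(K+1,19NL)-1\ \ge\ \tfrac12Nj\,\big(Z(K,L)-1\big).\tag{3}$$

Independent layers with distinct breakpoints give $Z(2,N)-1\ge N$. Applying (3) $K-2$ times yields $N^{K-1}(j/2)^{K-2}$ breakpoints at length $19^{K-2}N^{K-1}$. By monotonicity in $L$, this proves the lower bound. It remains to prove (3).

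**A pattern with many breakpoints.** We use van der Corput's sequence. For $x\in\{0,\dots,N-1\}$, let $\bar x$ be the reversal of its $j$ bits. Let $\sigma(t)$ be $0$ for $t\le1/3$, be $1$ for $t\ge2/3$, and be linear in between. With $\eta=1/(6N^2)$, define on $[0,N+1]$

$$d_x(t)=\frac tN-\sigma(t-\bar x)-\eta(2x+1),\qquad E(t)=\max_{0\le p<N}\sum_{x<p}d_x(t).$$

Fix $\ell\in\{1,\dots,N\}$, and let $2^\nu$ be the largest power of two dividing it. For $t\in[\ell,\ell+1/3]$,

$$\sum_{x<p}d_x(t)=D(p)+\frac{p(t-\ell)}N-\eta p^2,\qquad D(p)=\frac{p\ell}N-|\{x<p:\bar x<\ell\}|.$$

The set $\{x:\bar x<\ell\}$ has $\ell$ elements and is invariant under changing the top $\nu$ bits. Thus $D$ has period $N/2^\nu$ and at least $2^\nu$ maximizers.

Let $p^*$ be one of them. At $t=\ell+2\eta Np^*$, the displayed sum equals $D(p)-\eta(p-p^*)^2+\eta(p^*)^2$, which is maximized only by $p^*$. Hence the slope of $E$ jumps upward at least $2^\nu-1$ times in $(\ell,\ell+1/3)$. Summing over $\ell$ gives $Nj/2$ upward jumps.

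**Copying the pattern.** Extend $d_x$ continuously, making it linear on $[-1,0]$ and $[N+1,N+2]$ and zero outside $[-1,N+2]$. Then

$$d_x(t)=\sum_{l=1}^6a_{xl}(t-c_{xl})_+,\qquad\sum_la_{xl}=\sum_la_{xl}c_{xl}=0.$$

Let $f$ attain $Z(K,L)$, with breakpoints $b_i$ and slope jumps $\Delta_i>0$. The affine part of $f$ cancels in

$$g_x(k):=\sum_la_{xl}f(k-\varepsilon c_{xl})=\sum_i\varepsilon\Delta_i\,d_x\Big(\frac{k-b_i}\varepsilon\Big).$$

Choose $\varepsilon>0$ so small that the intervals $b_i+\varepsilon[-1,N+2]$ are disjoint. Then $\max_p\sum_{x<p}g_x$ contains a scaled copy of $E$ near every $b_i$.

**Realizing it by a trellis.** Write $g_x=g_x^+-g_x^-$ by separating the positive and negative coefficients $a_{xl}$. Build two tracks, A and B, through blocks $x=0,\dots,N-1$. Block $x$ adds $g_x^+$ on track A and $g_x^-$ on track B. A path starts on A, may switch to B in a step preceding any block, and must be on B in the last block.

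Each term $|a_{xl}|f(k-\varepsilon c_{xl})$ is the value of a trellis with $K$ states. Install these terms one after another. One track passes through that trellis in $L+2$ steps, while the other waits in a single state with score zero. This uses $K+1$ states and $N(6L+13)\le19NL$ steps. The resulting value is

$$\sum_xg_x^-(k)+\max_{0\le p<N}\sum_{x<p}g_x(k).$$

The first sum is convex and cannot cancel an upward jump in slope. This proves (3). ■

## 4. General Output Graphs

Theorem 1 does not distinguish sequences from other trees. On trees, however, it is nearly tight.

**Theorem 3** *For $K\ge2$ and $n=2^j$, there is a tree with $n$ vertices on which $f$ has at least $n^{\log_2\max\{K,3\}}$ breakpoints.*

PROOF: We subdivide parameter intervals recursively, in the spirit of Carstensen (1983) and Mulmuley and Shah (2001). For a rooted tree, let $G_a(k)$ be the best score with root state $a\in\{0,\dots,K-1\}$. Call $k_0$ a *crossing* if, for some $\beta\ne0$ and all $k$ near $k_0$,

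$$G_a(k)=G_0(k)+a\beta(k-k_0)\quad\text{for all }a.$$

Since $G_0$ is convex, every crossing is a breakpoint of $f=\max_aG_a$. A single vertex with score $ak$ has one crossing.

Take two copies of a tree and multiply the scores of the second by $\lambda=1/(2K)$. Join their roots by an edge with score $-\gamma(i^2/2+\lambda ai)$, where $i$ and $a$ are the states of the first and second root. The second root becomes the new root.

Near an old crossing put $z=\beta(k-k_0)/\gamma$. For small $\gamma>0$, the ranges $z\in[-1,K]$ of different crossings are disjoint, and on each of them

$$G'_a=(1+\lambda)G_0+\gamma\max_i\big[iz-i^2/2+\lambda a(z-i)\big].$$

The maximizing state is the one nearest to $z-\lambda a$. Since $\lambda a<1/2$, this state is $i$ for every $a$ when $z$ is near $i$. There $G'_a-G'_0=\gamma\lambda a(z-i)$, so each of $z=0,\dots,K-1$ is a new crossing.

If $K=2$, then also $G'_1-G'_0=\gamma(1/2-3z/4)$ for $1/2<z<3/4$. This gives a third crossing at $z=2/3$. Doubling the tree thus multiplies the number of crossings by at least $\max\{K,3\}$. ■

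**Corollary 1** *Fix $K\ge2$ and a minor-closed family of graphs. If its pathwidth is bounded, then $f$ has $n(\log n)^{O(1)}$ pieces on its $n$-vertex members. Otherwise $f$ can have at least $n^{\log_23}$ pieces, for infinitely many $n$.*

PROOF: Suppose the pathwidth is at most $p$, and take a path decomposition of this width with at most $n$ bags. Use the labelings of the bags as trellis states. Forbid inconsistent transitions and assign each score to one bag. Theorem 2 then applies with $K^{p+1}$ states.

The graphs excluding a fixed forest as a minor have bounded pathwidth (Robertson and Seymour, 1983). A minor-closed family of unbounded pathwidth therefore contains every tree, and Theorem 3 applies. ■

## 5. Conclusions

With a fixed number of states, the breakpoint list of OCA has nearly linear length for sequences and for all output graphs of bounded pathwidth. For trees it can be polynomially longer, even with two states.

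These are worst-case statements over all search lines. Our constants grow quickly with $K$, and we make no claim about practical running times. We have not determined the exact power of the logarithm between $K-2$ and $12K$, or the exact exponent for trees.

## Appendix A. Upper Bound Analysis

The halving argument loses a factor $K$ per level, because an optimal path through one half has $K$ continuations through the other. We show that the continuation is forced, except for paths already counted at an earlier stage of an induction.

The induction runs over two numbers of disjoint paths. One plays the role of the tropical rank (Develin et al., 2005), and induction on such a rank recalls factorization forests (Simon, 1990). After the definitions we state the inductive step as Theorem 4. We then prove two lemmas, Theorem 4, and the upper bound.

**Geodesics.** Let $L=2^h$ with $h\ge1$. A small perturbation of the scores cannot reduce the number of pieces, since the new function takes a slope close to each old slope. We may thus assume that the intercepts are linearly independent over $\mathbb Q$.

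Discard the finitely many $k$ at which a nontrivial sum of edge scores with coefficients in $\{0,\pm1\}$ vanishes. Call the remaining values *times*, and an interval of times a *period*.

At each time, the best path between two vertices is unique. We call it a *geodesic*. Subpaths of geodesics are geodesics, and at most $K^2$ geodesics run across a given interval of layers. Since scores are affine, the times at which a path is a geodesic form a period, its *lifetime*.

**Systems.** A *potential* on an interval $I$ is a function $\pi$ on its vertices with $\pi(v)\ge\pi(u)+\theta_{uv}(k)$ for every edge $uv$ in $I$. An edge is *tight* if equality holds. An *$s$-system* across $I$ is a set of $s$ vertex-disjoint paths across $I$ whose edges are all tight for one potential. We need three facts.

(a) The paths of a system are geodesics. Subsets of a system, and its restrictions to subintervals, are systems. Every geodesic is a 1-system: run the Viterbi recursion from a sufficiently large value at its first vertex.

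(b) The times at which given paths form a system make up a period, because the constraints on $(k,\pi)$ are linear.

(c) Every system has a potential that is tight on no other edge. Indeed, an undirected cycle of tight edges would give a vanishing signed sum, so the tight edges form a forest. Choose $\psi$ with increment $0$ on the edges of the system and $1$ on the other tight edges. Then use $\pi+\varepsilon\psi$ for small $\varepsilon>0$.

Let $r(I)$ be the largest size of a system across $I$. For a geodesic $P$ across $I$, let $\rho(P)\le r(I)$ be the largest size of a system containing $P$. Neither number decreases on passing to a subinterval. Both equal $K$ on a single layer.

Let $\mathcal X(q,s)$ consist of all single edges, together with all paths $P$ across a node $v$ that at some time are geodesics with $\rho(P)\ge q$ and $r(v)\ge s$.

**Theorem 4** *Let $1\le q\le s\le K$, $\ \mathcal S=\mathcal X(q+1,s)\cup\mathcal X(q,s+1)$ and $W=Z(K,10h)$. Then*

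$$|\mathcal X(q,s)|=O(h^4W^2|\mathcal S|).$$

**Lemma 1** *At a fixed time, let $P$ be a geodesic and $T$ a system, both across $[a,b]$. If the edge of $P$ between layers $x-1$ and $x$ is not an edge of $T$, then*

$$\rho(P[a,x-1])+\rho(P[x,b])\ge\rho(P)+|T|+1.$$

PROOF: Let $S\ni P$ be a system of size $\rho(P)$ with potential $\pi$. Let $\tau$ be a potential for $T$ as in (c). The function $\varphi=\tau-\pi$ is nondecreasing along $S$ and nonincreasing along $T$. It increases strictly on the given edge. Add a constant to $\tau$ so that $\varphi$ changes sign on this edge and vanishes nowhere.

Both $\max(\pi,\tau)$ and $\min(\pi,\tau)$ are potentials. On $[a,x-1]$, take the paths of $S$ with $\varphi<0$ at layer $x-1$, and the paths of $T$ with $\varphi>0$ there. They have these signs throughout $[a,x-1]$. They are therefore disjoint and tight for $\max(\pi,\tau)$.

On $[x,b]$, take the paths of $S$ with $\varphi>0$ at layer $x$, and the paths of $T$ with $\varphi<0$ there. These are likewise disjoint and tight for $\min(\pi,\tau)$.

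By monotonicity of $\varphi$, each member of $S$ and each member of $T$ is taken at least once. The path $P$ is taken both times. ■

**Lemma 2** *Let $\mathcal A$ be a set of paths.*

*(i) If they all run across one interval, only $O(|\mathcal A|)$ nonempty subsets of $\mathcal A$ are ever systems.*

*(ii) Divide time into $N$ periods. For each period, choose an interval and a partition of it into at most $p$ parts. Count the paths across this interval that are geodesics at some time of the period and have all their parts in $\mathcal A$. The counts sum to $O((N+|\mathcal A|)Z(K,p))$.*

PROOF: Cut time at the ends of the lifetimes of the members of $\mathcal A$. This makes at most $2|\mathcal A|$ cuts. For (i), at most $K^2$ members are geodesics between consecutive cuts, and these have $O(1)$ subsets.

For (ii), we obtain at most $N+2|\mathcal A|$ smaller periods. In each, form a trellis with at most $p$ steps. Its edges are the members of $\mathcal A$ that are currently geodesics across the parts. A counted path is at some time the unique best path between its endpoints in this trellis, so it contributes its own linear piece. There are at most $K^2Z(K,p)$ such paths. ■

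PROOF OF THEOREM 4: Call the members of $\mathcal S$ *known*. Let $n(v)\ge1$ count the known paths across $v$ and its descendants. Then $\sum_vn(v)=O(h|\mathcal S|)$.

At a given time, a node $u$ is *high* if $r(u)>s$, and *low* otherwise. Descendants of high nodes are high. A node is high exactly when it has an $(s+1)$-system, and the paths of such a system are known. By Lemma 2(i) and (b), the statuses of all nodes inside $v$ are constant on each of $O(n(v))$ periods.

*Step 1: Lanes.* Call the minimal low nodes *anchors*. They have disjoint interiors, and every low node contains one. A geodesic that covers an anchor has $\rho\le s$.

A *segment* is either an anchor other than the first and last, or a gap of positive length between consecutive anchors. Its *window* is the segment extended to include the nearest other anchor on each side.

An anchor is a leaf or has two high children. A gap is a union of at most $2h$ nodes, all high. Hence a window splits into at most $4h+6\le10h$ high nodes and leaves.

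All $s$-systems across a window have the same edges on its segment. Otherwise Lemma 1 would apply to a path of one system and an edge with an anchor on each side, giving $2s\ge2s+1$. Call these common edges *lane edges*. If the window has no $s$-system, its segment has no lane edges. The lane edges in any step are vertex-disjoint. Restricting a system to a window gives the following property:

(∗) If $T$ is an $s$-system across $v$, and a step has an anchor of $v$ on each side, then the edges of $T$ in that step are lane edges.

*Step 2: Lanes change rarely.* Let $\Lambda(u)$ be the set of lane edges inside $u$ when $u$ is low, and a special symbol when $u$ is high. Let $c(u)$ count the changes of $\Lambda(u)$ over time. We claim

$$\sum_uc(u)=O(h^2W|\mathcal S|).\tag{4}$$

Assign each window to the smallest node $w$ containing it. The window comprises two or three consecutive anchors. These include the last anchor of the left child of $w$ and the first anchor of its right child. Thus $w$ has at most three windows, and they are fixed on each of $O(n(w))$ periods.

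Split a window as in Step 1. Every part of a path in an $s$-system across it is known, because $s\ge q$ and the part lies on a high node or a leaf. Apply Lemma 2(ii), and then Lemma 2(i) and (b) within each period. The list of segments of $w$, together with their lane edges, changes $O(Wn(w))$ times. Over all $w$ there are $O(hW|\mathcal S|)$ such updates.

Suppose $\Lambda(u)$ changes while $u$ stays low. Then $u$ shares a step with one of the at most six old or new segments of some update. Being low, $u$ contains an anchor of that segment's window. Only $O(h)$ nodes do so. Adding the changes of status proves (4).

*Step 3: Counting forced continuations.* At a given time, call a geodesic across a node $u$ *tame* if one of the following holds:

1. it is known;
2. both of its halves are known;
3. $u$ is low, one half is tame, and the other half consists of lane edges.

Let $t_j$ count the paths across nodes of length $2^j$ that are ever tame. Cases 1 and 2 contribute $O(|\mathcal S|)$ paths over all levels. For case 2, apply Lemma 2(ii) with $p=2$ to the known paths across the children of each node.

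In case 3, the tame half $Q$ and the set $\Lambda(u)$ determine the whole path, since lane edges in a step are disjoint. So $Q$ has at most one completion, plus one for each change of $\Lambda(u)$ within its lifetime. Each change falls within the lifetimes of at most $2K^2$ halves. Case 3 therefore contributes at most

$$t_{j-1}+2K^2\sum_{|u|=2^j}c(u)$$

to $t_j$. Since the coefficient of $t_{j-1}$ is one, (4) gives $t_j=O(h^2W|\mathcal S|)$ for every $j$. In total, $O(h^3W|\mathcal S|)$ paths are ever tame.

*Step 4: Every new path has few parts, all tame.* Let $P\in\mathcal X(q,s)\setminus\mathcal S$ run across $v$, and fix a time witnessing its membership. Since $P$ is not known, $\rho(P)=q$ and $r(v)=s$. Let $T$ be an $s$-system across $v$. Let $J$ and $J'$ be the first and last anchors of $v$, possibly equal.

Split each of $J,J'$ into its two children unless it is a leaf. Split each of the intervals before, between and after them into at most $2h$ nodes. This partitions $v$ into at most $6h+4\le10h$ parts, depending only on the statuses inside $v$. The parts not lying between $J$ and $J'$ are high nodes or leaves, so $P$ is known on them.

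We show by induction on length that the restriction $P[u]$ is tame for every node $u$ between $J$ and $J'$. Suppose cases 1 and 2 fail. Then $u$ is low and has a child $u'$ on which $P$ is not known. Since $r(u')\ge s$, this forces $\rho(P[u'])=q$. By induction, $P[u']$ is tame.

Consider any edge of $P$ in the other child. On one side of this edge, $P$ covers $u'$ and so has $\rho\le q$. On the other side, it covers $J$ or $J'$ and so has $\rho\le s$. If the edge were not in $T$, Lemma 1 would give $q+s\ge q+s+1$. Thus it lies in $T$, and by (∗) it is a lane edge. Case 3 holds, which completes the induction.

Finally, apply Lemma 2(ii) to each $v$, using its $O(n(v))$ periods and the paths inside $v$ that are ever tame. Each such path lies inside at most $h+1$ nodes. Summing over $v$ gives $O(W\cdot h\cdot h^3W|\mathcal S|)$. ■

PROOF OF THE UPPER BOUND IN THEOREM 2: Every piece of $f$ is the score of a path in $\mathcal X(1,1)$. We have $|\mathcal X(q,K+1)|=K^2L$. Also $\mathcal X(s+1,s)\subseteq\mathcal X(s,s+1)$, because $\rho\le r$.

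Starting from $(1,1)$, repeated use of Theorem 4 therefore stays within $q\le s$. It reaches $s=K+1$ after at most $2K-1$ applications. Hence

$$Z(K,2^h)=O\Big(2^h\big(h^4Z(K,10h)^2\big)^{2K-1}\Big).\tag{5}$$

Substituting Theorem 1 into the right-hand side shows that $Z(K,L)/L$ is bounded by a power of $\log L$. In particular, $Z(K,L)=O(L^{1+1/K})$. Substituting this improved bound into (5) gives the exponent $(6+2/K)(2K-1)<12K$ for $h$. Monotonicity extends the result to all $L\ge2$. ■
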